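# Reach Determines the Competitive Ratio of Exploration with Reciprocal Sensors, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract—** We compare the time that a robot needs to map an unknown scene, counting both travel and sensing, with the time needed by a robot that knows the scene. The scene is an arbitrary graph of cells, and $n$ bounds its size and diameter. The sensor is noisy and its model is unknown. We assume that it is reciprocal: a scan at $u$ gives as much expected evidence about $v$ as a scan at $v$ gives about $u$. We also assume that detecting a cell reveals a shortest path to it, and that resolving a cell reveals its neighbors. The *reach* $C$ of the sensor is the largest product of distance and expected evidence, or 1 if that is larger. We give a randomized algorithm with competitive ratio $O(C\log^4 n)$. The ratio is therefore polylogarithmic for any fixed sensor whose evidence decays at least inversely with distance. In this model, every algorithm has ratio $\Omega(C)$, and every deterministic algorithm has ratio $\Omega(n)$ even when $C=1$. We also prove that, with ideal unlimited vision in planar polygons with holes, the randomized ratio for path length is at least a fixed power of the polygon's spread.

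## I. INTRODUCTION

A robot that explores by maximizing information gain has to predict what it will see in places it has not yet mapped. He, Tao, Spasojevic, Kumar and Chaudhari [1] treat this as a game. Nature supplies erroneous gains, and the robot learns to correct them from the gains it realizes. Their aim is a guarantee that survives unfamiliar scenes and unmodeled sensor noise. They obtain regret $O(T^{3/4})$ for predicting the gain over $T$ episodes. Their bound for planning also contains the error of the best correction, which can be linear in $T$, and it compares single episodes along the robot's own history.

This leaves the underlying question open. Without an accurate model of the gain, can a robot finish the *whole mission* almost as quickly as one that knows the scene?

The obstacle in [1] is bandit feedback: the robot learns only about the views that it takes. Reciprocity offers a way around it. A scan taken *from* an unresolved cell tells the robot how much *every* other view would reveal about that cell. The difficulty is to pay for the journeys to these cells, and to the views that they recommend. We show that one parameter of the sensor governs this cost.

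This paper makes three contributions.

- We give an algorithm whose expected mission time is $O(C\log^4 n)$ times that of any policy that knows the scene and the sensor (Theorem 4.1). It uses no prior over scenes and does not know $C$.
- We show that, in the model of Section II, the factor $C$ is necessary (Theorem 4.2) and randomization is necessary (Theorem 4.3).
- We apply the algorithm to occupancy maps (Corollary 5.1). We then show that ideal vision in planar polygons admits no ratio that is polylogarithmic in the resolution (Theorem 5.2).

### A. Related Work

*1) Information maximization:* Near-optimality is known for Gaussian processes with a known covariance [2], [3]. The work [1] removes the known model at the cost of the error term described above. Our benchmark is a complete run of an informed robot, and our bound has no such term.

*2) Online exploration:* With ideal vision, simple polygons can be explored with a constant ratio [4]. Albers, Kursawe and Schuierer [5] prove a lower bound $\Omega(\sqrt{k})$ for $k$ rectangular obstacles. Their recursion shrinks the obstacles at every level, and we know of no earlier bound that is polynomial in the resolution.

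For discrete scans, Ghosh et al. [6] obtain a ratio linear in the number of reflex vertices. The closest result on combined travel and sensing is by Fekete and Schmidt [7]. They obtain a ratio logarithmic in the aspect ratio for simple rectilinear polygons, assuming that each edge is seen whole from one scan point.

If the robot senses only its own cell, the problem is online graph exploration. There the nearest-neighbor rule has logarithmic ratio [8], and a sublogarithmic ratio is now known [9].

*3) Covering algorithms:* Several of our ingredients are borrowed.

- Multiplying weights and sampling their increments comes from online set cover [10].
- Symmetry of visibility is used to place guards in a known map in [11].
- Borgs et al. [12] sample neighbors to dominate an unknown graph, but their algorithm is told the true marginal gains.
- Moving to the nearest frontier is due to Yamauchi [13], and our packing argument follows [8].
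- Paying a large cost with probability proportional to the distance traveled is an idea of Meyerson [14].

What is new in the upper bound is a single charging argument that covers unknown noise, travel and sensing at all ranges.

## II. PROBLEM FORMULATION

A scene is a finite connected undirected graph on a set $V$ of cells. Edges have positive travel times, and $d$ is the shortest-path distance. A sensor is a function $P:V\times V\to[0,1]$ with $P(v,v)=1$ and
$$P(u,v)=P(v,u). \tag{1}$$

**Definition 2.1 (Exploration Game):** Nature fixes a scene, a sensor and a starting cell, knowing the robot's algorithm but not its random choices. The robot then drives along revealed edges and takes scans.

1) A scan at $v$ takes one unit of time. It returns evidence $Y(u)\in[0,1]$ for each cell $u$, with $\mathbb E[Y(u)\mid\text{past}]=P(v,u)$. The noise is otherwise arbitrary.
2) If $Y(u)>0$, the scan reveals $u$ and a shortest path from $v$ to $u$.
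3) A cell is *resolved* once its total evidence is at least 1. Its incident edges are then revealed.

The game ends when all cells are resolved. The robot is told only two numbers, $n\ge\max(2,|V|)$ and $D\in[1,n]$, where $D$ is at least the diameter.

In the language of [1], the true information gain of a scan is the increase in $\sum_u\min(1,\text{total evidence on }u)$. Rule 2 expresses that a line of sight passes through free space.

**Definition 2.2 (Reach):** The reach of a cell is
$$C(v)=\max\Big\{1,\ \max_u P(v,u)\,d(v,u)\Big\},$$
and the reach of the sensor is $C=\max_vC(v)$.

An *informed policy* knows the scene and $P$. It starts at the same cell, may use every edge, may adapt to its observations, and must resolve all cells. Let $\mathrm{OPT}$ be the infimum of the expected time of such policies. The competitive ratio of an algorithm is the worst-case ratio of its expected time to $\mathrm{OPT}$.

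**Remark 2.1:** We ask for a complete map because partial maps admit no similar guarantee. Suppose that one of $m$ indistinguishable doors hides a room of $m^2$ mutually visible cells. An informed robot resolves most of the scene in constant time. Any other robot must first try $\Omega(m)$ doors in expectation.

## III. ACTIVE PERCEPTION ALGORITHM

Let $J=1+\lceil\log_2D\rceil$. For each scale $j\in\{0,\dots,J-1\}$, the robot keeps a weight $x_j(v)$ for every cell, initially $1/n$. Only the weights of detected cells need to be stored.

### A. Learning Which Views See a Cell

A round at scale $j$ examines views within distance $2^j$. Every visit in the round includes $2^j$ scans, so that sensing time and travel time are comparable.

**Algorithm 1** Round$(w,j)$

1. Scan $2^j$ times at $w$.
2. If $d(w,v)\le2^j$, let $\hat Y(v)$ be the evidence on $v$ from these scans, truncated at 1. Otherwise let $\hat Y(v)=0$.
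3. For each $v$, set $a(v)=x_j(v)\hat Y(v)$ and add $a(v)$ to $x_j(v)$.
4. Independently for each $v$, draw $N(v)\in\{\lfloor a(v)\rfloor,\lceil a(v)\rceil\}$ with mean $a(v)$.
5. Make $N(v)$ *visits* to each $v$. In a visit, drive to $v$, scan $2^j$ times, and return to $w$.

By rule 2, the robot knows the distances and paths that it needs. A visit takes time at most $3\cdot2^j$.

### B. Combined Algorithm

The distance to the next unresolved cell sets the budget of each episode.

**Algorithm 2** Combined Algorithm

Let $w_1$ be the starting cell. In episode $i=1,2,\dots$:

1. Scan once at $w_i$. Stop if all cells are resolved.
2. Select a nearest unresolved cell $w_{i+1}$, and set $\rho_i=\max\{1,d(w_i,w_{i+1})\}$.
3. For each scale $j$ independently, run Round$(w_i,j)$ with probability $\min\{1,\rho_i2^{-j}\}$.
4. Drive to $w_{i+1}$, even if step 3 has resolved it.

On a shortest path to a nearest unresolved cell, all earlier cells are resolved, so all its edges are revealed. Hence the robot can carry out step 2 and can recognize that it has finished. The cells $w_i$ are distinct, so there are at most $n$ episodes.

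## IV. ANALYSIS

### A. Upper Bound on Mission Time

Fix an informed policy with finite expected time. Let $L$ be its expected travel time and $y_v$ its expected number of scans at $v$. Charging each scan the reach of its location gives
$$S=\sum_v y_v\,C(v).$$

**Theorem 4.1:** There is an absolute constant $c$ such that, in every game of Definition 2.1 and for every informed policy, the expected time of Algorithm 2 is at most
$$c\,J^2\ln n\,(L+S\ln n).$$
In particular, its competitive ratio is $O(C\log^4n)$.

The proof is in Appendix B. Lemma 6.3 shows that an episode costs about $\rho_i$, up to logarithms. The informed policy must also resolve $w_i$. If it does so from far away, the weights of its viewpoints grow, which cannot happen too often (Lemma 6.4). If it does so from nearby, we charge $\rho_i$ to its route (Lemma 6.5).

**Remark 4.1:** The reach multiplies only the informed policy's sensing time. Its travel time enters the bound with a logarithmic factor alone.

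### B. Lower Bounds

In both results below, $P$ takes only the values 0 and 1, so the sensor has no noise. Adjacent cells always see each other.

**Theorem 4.2:** For all integers $m\ge2$ and $b\ge1$, and every randomized algorithm, there is a game with $O(bm)$ cells and reach $m+2$ in which $\mathrm{OPT}\le5b$ and the algorithm's expected time is at least $bm/4$.

*Proof:* All edges have length 1. Take a path of $b$ hubs, and start at one end. Attach to each hub $m$ leaves and a tail of $m+1$ cells. The hub sees its tail except for the tip. One uniformly random leaf of the hub sees the tip. Apart from adjacent cells, no other pairs see each other.

An informed robot scans at each hub and at its special leaf, spending at most 5 units of time per hub.

The algorithm must scan at the special leaf or walk at least $m$ steps along the tail. Until it does one of these, it learns only which leaves are not special. With probability at least $1/2$, the special leaf is not among the first $\lfloor m/2\rfloor$ that it tries. In that case it spends at least $m/2$ at this hub. Summing over hubs and fixing the worst choice of special leaves gives the claim. ∎

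**Theorem 4.3:** For every $m\ge2$ and every deterministic algorithm, there is a game with $3m$ cells and reach 1 in which $\mathrm{OPT}\le2$ and the algorithm takes at least $m$ scans.

*Proof:* We adapt the standard adversary for online set cover. Take a corridor of $m$ cells, attach one niche to each, and attach $m$ candidates to the first corridor cell. Make the edges so short that the diameter is at most 1. The corridor cells and the candidates all see each other. Among the corridor cells and other niches, a niche sees only its own corridor cell.

A niche is *opened* when the robot first scans there or at its corridor cell. At that moment, declare it visible from exactly those candidates where the robot has not yet scanned. A scan at a candidate sees no unopened niche. These answers are consistent.

After $m-1$ scans, some niche is unopened, and hence unresolved, and some candidate is unscanned. Let that candidate see all unopened niches too. It then sees every cell. Since the algorithm is deterministic, Nature can fix this sensor in advance. ∎

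**Remark 4.2:** The experiments in [1] switch off randomization because random paths are costly. Theorem 4.3 covers every deterministic planner, whatever correction of the gain it learns.

## V. RESULTS FOR GEOMETRIC SCENES

### A. Occupancy Maps

Let $V$ be a face-connected set of free cells in a unit grid of dimension 2 or 3. Moving to an adjacent cell takes time $h$. Suppose that $P(u,v)=0$ unless the segment between the centers of $u$ and $v$ lies in the interior of free space. The cells that such a segment touches contain a monotone path from $u$ to $v$. So the ray itself supplies the path in rule 2, and $d(u,v)\le\sqrt3\,h\,|u-v|$.

**Corollary 5.1:** In this setting, let $P$ be any unknown reciprocal sensor with $P(u,v)\le r_0/|u-v|$ for $u\ne v$. Then Algorithm 2 has competitive ratio $O((1+hr_0)\log^4n)$.

*Proof:* The reach is at most $\max\{1,\sqrt3\,hr_0\}$. Apply Theorem 4.1. ∎

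The hypothesis covers inverse-square decay with unlimited range, any sensor of range $r_0$, and any additional symmetric loss of returns. By comparison, visiting every cell is polynomially slower than necessary. In an empty cube of side $m$, with $h=1$ and noise-free evidence $|u-v|^{-2}$, it takes time $\Omega(m^3)$. Standing at the center takes time $O(m^2)$.

### B. Ideal Vision

The sensor in Theorem 4.2 is not geometric. One might hope that reasoning about straight lines of sight would make long range harmless. We show that it does not, in the classical continuous model. A point robot sees, at every instant and at no cost, everything visible from its position. It must see a whole polygon, and it pays for path length.

The *spread* of a polygon is its diameter divided by the least distance between two edges that share no vertex.

**Theorem 5.2:** There is $c>0$ with the following property. For every large $\Delta$ and every randomized strategy, some polygon with holes and spread at most $\Delta$ forces an expected path length of at least $\Delta^c$ times the shortest route that sees it from the same start.

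The proof is in Appendix B. It uses three groups of viewpoints, each with one useful member. The useful member of each group reveals which member of the next group is useful. The dependence is cyclic, so the robot has no cheap place to begin.

## VI. DISCUSSION

For reciprocal sensors, the worst-case price of not knowing the scene is the reach, up to a factor $O(\log^4n)$. This guarantee needs no estimator of the information gain to be accurate.

The model has limits. It assumes a point robot, exact localization and no false detections. A camera with a narrow field of view must be turned through a panorama to be reciprocal. We have not optimized the logarithms or the exponent in Theorem 5.2, and we report no experiments. Theorem 4.3 is proved only for general reciprocal sensors. Whether randomization is necessary for straight lines of sight remains open, as does the exact exponent of the reach in that setting.

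## APPENDIX

### A. Lemmas

Define
$$Q_j(u,v)=\min\{1,2^jP(u,v)\}\,\mathbb 1[d(u,v)\le2^j],\qquad X_j(w)=\sum_vx_j(v)\,Q_j(v,w).$$
By (1), $Q_j$ is symmetric. Sums over $i$ range over the episodes in which $\rho_i$ is defined. Put $R=\sum_i\rho_i$, so that $R\le n^2$. Note also that $J\le n$.

**Lemma 6.1:** In Round$(w,j)$, we have $Q_j(w,v)/2\le\mathbb E[\hat Y(v)\mid\text{past}]\le Q_j(w,v)$.

*Proof:* Assume $d(w,v)\le2^j$, as otherwise all three terms vanish. Let $Y_1,\dots,Y_{2^j}$ be the evidence on $v$. The upper bound follows from $\hat Y\le\min\{1,\sum_tY_t\}$. For the lower bound, $\hat Y\ge1-\prod_t(1-Y_t)$. The right side has mean
$$1-(1-P(w,v))^{2^j}\ge(1-1/e)\,Q_j(w,v).\qquad∎$$

A *checkpoint* is the start of the game, the start or end of a round, or a moment at which some $w_{i+1}$ is selected. Let $Z$ be the largest value of $X_j(w)$ over all $j$, all $w$, and all checkpoints at which $w$ is unresolved.

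**Lemma 6.2:** With $z_0=3\ln(9n^4)$, we have $\mathbb E(Z-z_0)_+\le n^{-2}$.

*Proof:* Fix $j$ and $w$, and let $E$ be the total evidence on $w$ so far. We claim that $M=e^{X_j(w)/3}\,2^{-E}$ is a supermartingale along the checkpoints.

Only rounds at scale $j$ can increase $M$. In such a round, condition on the increments $a(v)$, and write $q_v=Q_j(v,w)$. The first factor of $M$ is multiplied by $\exp(\sum_va(v)q_v/3)$.

For $t\in[0,1]$ we have $2^{-t}\le1-t/2$. So a visit to $v$ multiplies $2^{-E}$ by a factor whose conditional mean is at most
$$(1-P(v,w)/2)^{2^j}\le e^{-q_v/2}\le1-q_v/3.$$
The rounding in step 4 gives $\mathbb E(1-q_v/3)^{N(v)}\le e^{-a(v)q_v/3}$. The $N(v)$ are independent, so the claim follows.

Initially $M\le e^{1/3}$. If $w$ is unresolved and $X_j(w)\ge z$, then $M\ge e^{z/3}/2$. The maximal inequality for nonnegative supermartingales, with a union bound over at most $n^2$ pairs $(j,w)$, gives $\Pr[Z\ge z]\le3n^2e^{-z/3}$. Integrate over $z\ge z_0$. ∎

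**Lemma 6.3:** The expected time of Algorithm 2 is $O(J\ln n\,(1+\mathbb ER))$. Each final weight has expectation $O(n\ln n)$.

*Proof:* Let $X_{i,j}$ be the value of $X_j(w_i)$ at step 2 of episode $i$. The cell $w_i$ was unresolved when it was selected, or at the start if $i=1$. Since then, at most one round at scale $j$ has taken place, and a round at most doubles each weight. Hence $X_{i,j}\le2Z$.

Condition on the history at step 2. Suppose that Round$(w_i,j)$ is run. By Lemma 6.1 and symmetry,
$$\mathbb E\sum_vN(v)=\mathbb E\sum_va(v)\le\sum_vx_j(v)Q_j(w_i,v)=X_{i,j}. \tag{2}$$
The round therefore has expected duration at most $2^j(1+3X_{i,j})$, and it is run with probability at most $\rho_i2^{-j}$. So the episode has expected duration at most
$$\rho_i\Big(2+\sum_j(1+3X_{i,j})\Big).$$
Summing over episodes, the expected total time is at most $1+J\,\mathbb E[(3+6Z)R]$. Since $R\le n^2$, Lemma 6.2 gives $\mathbb E[ZR]\le z_0\,\mathbb ER+1$. This proves the first claim.

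There are at most $n$ episodes, so (2) also gives $\mathbb E\,x_j(v)\le1/n+2n\,\mathbb EZ=O(n\ln n)$. ∎

Let $j(v,w)$ be the least $j\ge0$ with $d(v,w)\le2^j$. Call $v$ *far* for the pair $(w,\rho)$ if $2^{j(v,w)}\ge\rho/8$. Define
$$F(w,\rho)=\sum_{v\text{ far}}y_vP(v,w).$$
Let $\pi(w,\rho)$ be the probability that the informed policy scans at some cell that is not far for $(w,\rho)$. Both quantities are deterministic functions of $(w,\rho)$.

**Lemma 6.4:** $\mathbb E\sum_i\rho_iF(w_i,\rho_i)=O(JS\ln n)$.

*Proof:* Consider the potential
$$\Phi=\sum_j\sum_vy_v\,C(v)\log_2\big(n\,x_j(v)\big).$$
It starts at 0, and none of its terms ever decreases. By Jensen's inequality and Lemma 6.3, its final expectation is $O(JS\ln n)$.

Condition on the history at step 2 of episode $i$. Let $v$ be far for $(w_i,\rho_i)$, and put $j=j(v,w_i)$. We use three facts.

- Round$(w_i,j)$ is run with probability at least $\rho_i2^{-j}/8$.
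- If it is run, then $\log_2x_j(v)$ grows by $\log_2(1+\hat Y(v))\ge\hat Y(v)$. By Lemma 6.1 and symmetry, the mean growth is at least $Q_j(v,w_i)/2$.
- We have $2^j\le\max\{1,2d(v,w_i)\}$, so $2^jP(v,w_i)\le2C(v)$. Hence $C(v)Q_j(v,w_i)\ge2^jP(v,w_i)/2$.

Multiplying these bounds and summing over far cells, $\Phi$ grows in expectation by at least $\rho_iF(w_i,\rho_i)/32$. Sum over episodes. ∎

**Lemma 6.5:** In every run of Algorithm 2, $\sum_i\rho_i\,\pi(w_i,\rho_i)\le4JL+16(L+S)$.

*Proof:* Fix the run of Algorithm 2, and fix one route of the informed policy, of length $\ell$. A cell that is not far for $(w_i,\rho_i)$ lies within $\rho_i/8$ of $w_i$, and it can exist only if $\rho_i>8$.

For $k\ge3$, let $I_k$ be the set of episodes with $2^k<\rho_i\le2^{k+1}$ in which $w_i$ lies within $\rho_i/8$ of the route. Take $i<i'$ in $I_k$. The cell $w_{i'}$ was unresolved when $w_{i+1}$ was selected, so $d(w_i,w_{i'})\ge\rho_i>2^k$. The corresponding cells of the route are therefore more than $2^{k-1}$ apart. It follows that $|I_k|\le1+\ell/2^{k-1}$, and
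$$\sum_{i\in I_k}\rho_i\le2^{k+1}+4\ell.$$
The set $I_k$ is empty unless $2^k$ is less than the diameter. Summing over $k$ and averaging over routes gives
$$\sum_i\rho_i\,\pi(w_i,\rho_i)\le4JL+4\,\mathrm{diam}.$$

It remains to bound the diameter, which we may assume is positive. Let $w$ be a cell farthest from the start, at distance $\delta\ge\mathrm{diam}/2$. The informed policy either travels at least $\delta/2$, or resolves $w$ using only scans at distance more than $\delta/2$ from it. A scan at such a cell $v$ has $P(v,w)\le2C(v)/\delta$. By Markov's inequality, $1\le2L/\delta+2S/\delta$. Hence $\mathrm{diam}\le4(L+S)$. ∎

### B. Proof of Theorems

**Proof of Theorem 4.1:** Fix a pair $(w,\rho)$. The informed policy resolves $w$. So it either scans at a cell that is not far, or collects evidence at least 1 on $w$ from far cells. The expected evidence from far cells is $F(w,\rho)$. Thus
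$$1\le\pi(w,\rho)+F(w,\rho).$$
Apply this to $(w_i,\rho_i)$, multiply by $\rho_i$, and sum over $i$. Lemmas 6.4 and 6.5 give
$$\mathbb ER=O\big(J(L+S\ln n)\big).$$
Since $S\ge1$, Lemma 6.3 gives the stated bound. Finally, $J=O(\log n)$, and $L+S$ is at most $C$ times the expected time of the informed policy. ∎

**Proof of Theorem 5.2:** Let $m$ be a large integer. All implied constants are absolute. Put
$$s=m^{-16},\quad\theta=m^{-14},\quad\Lambda=m^{-13},\quad\mu=m^{-12},\quad\Gamma=m^{-11},$$
$$r=m^{-9},\quad\alpha=m^{-8},\quad\eta=m^{-20},\quad\varepsilon=m^{-60}.$$
We build a gadget in Steps 1–3 and study its visibility. In Step 4 we stretch it horizontally, which preserves visibility.

*Step 1: The gadget.* The *hall* is the rectangle $[0,1]\times[-2,2]$. Let
$$c_1=(\tfrac14,0),\qquad c_2=(\tfrac34,0),\qquad c_3=(\tfrac12,\tfrac14),$$
with indices taken modulo 3. The line through $c_g$ and $c_{g+1}$ meets the vertical sides of the hall at $A_g$, beyond $c_g$, and at $B_g$, beyond $c_{g+1}$. These six points are distinct. The *coordinates of cluster $g$* assign $(p,q)$ to the point
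$$c_g+p\,(c_{g-1}-c_g)+q\,(c_{g+1}-c_g).$$

Cluster $g$ consists of $m$ triangular holes. Triangle $k$ has base $\{p=k\Gamma,\ |q-4ks|\le s\}$. It is *long* if its tip is $(k\Gamma+\Lambda,4ks)$, and *short* if its tip is $(k\Gamma+\Lambda/4,4ks)$. One secret triangle $k_g$ is short, and the others are long. The cluster lies within $O(m^{-10})$ of $c_g$.

Behind each vertical side of the hall is a solid wall of thickness $\eta$. Behind each wall is a vertical corridor of width $\varepsilon$. We cut two kinds of openings in the walls.

A *lamp* is a point on the center line of a corridor, together with finitely many sectors of rays from it. We remove the part of each sector that lies in the wall.

- Each side has four *general lamps*, at heights $\pm1.2$ and $\pm1.6$. Their rays are those that have slope at most 8 in absolute value and stay at least $c_0r$ from $c_1,c_2,c_3$. Here $c_0>0$ is a small constant.
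- Cluster $g$ has a *back lamp*, on the side of $B_{g-1}$ and at height $\alpha$ above it. Its rays are those that meet the disc of radius $r$ about $c_g$.

There is also a *chamber* for every pair $(g,k)$. Its *mark* is the point $(k\Gamma+\Lambda/2,4ks)$ in the coordinates of cluster $g$. Its *axis* is the line through the mark and $c_{g+1}$. The axes of cluster $g$ cross the wall within $O(m^{-10})$ of $A_g$, at spacing $\Theta(\Gamma)$.

Describe a point of that wall by its horizontal distance $a$ from the corridor and its vertical offset $b$ from the axis. The chamber is the convex hull of three sets:

- the mouth $\{a=0,\ \mu\eta\le b\le2\mu\eta\}$;
- the viewpoint $(a,b)=(\varepsilon,0)$;
- the slit $\{a=\eta,\ |b|\le\theta\eta\}$.

Each opening has vertical extent $O(\eta)$, so the openings are disjoint. Call chamber $(g,k_g)$ *special*.

*Step 2: Two facts about rays.*

(i) Consider a ray through the slit of chamber $(g,k)$ whose slope differs from that of the axis by $\delta$, with $|\delta|\le3\mu$. It crosses the strip $|q|\le5ms$ of cluster $g$ at a $p$-offset from the mark of size $\Theta(|\delta|)$, up to an error $O(\eta)$. Since $\Lambda\ll\mu\ll\Gamma$, it meets no triangle of cluster $g$ other than triangle $k$. It misses that one too if $|\delta|\ge\mu/3$.

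The triangles of cluster $g+1$ lie within $O(ms)$ of the axis. The ray can therefore meet one of them only if $|\delta|=O(ms)$. Since $ms\ll\Lambda$, a ray with $|\delta|=O(ms)$ is blocked by triangle $k$ if that triangle is long, and passes it if it is short. None of these rays comes near the third cluster.

(ii) A ray of the back lamp of cluster $g$ has $|dq/dp|=O(\alpha)$ and travels in the direction of increasing $p$. It passes $c_{g-1}$ at distance $\Theta(\alpha)$, so it misses both other clusters. Since $\alpha\ll s/\Lambda$, it can enter a triangle, long or short, only through its base. A ray of a general lamp misses all clusters. These statements remain true if the ray is moved and tilted by $O(m^{-39})$.

*Step 3: The lamps and the three special viewpoints see the hall.* Let $z$ be a free point of the hall.

First suppose that $z$ is more than $r$ from each $c_g$. Consider the four lines that join $z$ to the general lamps on the farther side. Their slopes are less than 8 in absolute value, and their pairwise angles are bounded below by a constant. If each passed within $c_0r$ of some center, then two would pass that close to the same center. This would put $z$ within $O(c_0r)<r$ of that center. So one of these lamps sees $z$.

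Now suppose that $z$ is within $r$ of $c_g$ and is hidden from the back lamp by triangle $k$. By (ii),
$$p(z)\ge k\Gamma,\qquad|q(z)-4ks|\le s+O(\alpha r)\le1.5s.$$
Let $o$ be the viewpoint of the special chamber of cluster $g-1$. The point $z$ is within $O(ms)\ll\theta$ of that chamber's axis. So the segment $oz$ passes through the slit and, by (i), clears cluster $g-1$.

In the coordinates of cluster $g$, this segment has $|dq/dp|=O(m^{-10})$. Near $c_g$ it therefore stays in the strip $|q-4ks|<2s$, which contains no triangle other than triangle $k$. The two slanted sides of that triangle have slopes of size at least $s/\Lambda=m^{-3}$. Hence $o$ lies on the outer side of both of their lines. Since $z$ is free and $p(z)\ge k\Gamma$, it lies on the closed outer side of at least one of them. That half-plane contains the segment, so $o$ sees $z$.

*Step 4: The polygon and its optimum.* Stretch the gadget horizontally by $M=1/\varepsilon$. Stack $M$ copies with gaps of height 1, choosing all secrets independently and uniformly. Extend the two corridors along the whole stack. Join them at the bottom by a corridor of height 1, in which the robot starts.

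The diameter is $O(M)$, and every feature is at least a fixed power of $1/m$. So the spread is at most $m^B$ for an absolute constant $B$.

An informed robot walks along the inner sides of both corridors. It passes the entrance of every opening, and it sees each opening because each is convex. In every gadget it makes $O(1)$ detours of length $O(1)$, to the lamps and to the special viewpoints. By Step 3, it sees the whole polygon. Its route has length $O(M)$.

*Step 5: The cost of not knowing the secrets.* Fix a deterministic strategy, one gadget, and the secrets of all other gadgets. The *depth* of a point is its horizontal distance from the nearer vertical corridor, after stretching. The robot *tests* a chamber when it reaches depth $1/2$ in it. It *enters* the gadget when it reaches depth $m$ in it.

Until the robot enters, each of its lines of sight into the hall passes through a single opening. We describe these lines in unstretched coordinates.

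- A line through the opening of a lamp passes within $O(m\varepsilon)$ of the lamp. It differs from a ray of that lamp by $O(m\varepsilon/\eta)=O(m^{-39})$. By (ii), it hits a base or misses all triangles.
- A line through an untested chamber passes through a point with $a\le\varepsilon/2$, where $\mu\eta/2\le b\le2\mu\eta$. Thus $\mu/3\le|\delta|\le3\mu$. By (i), it misses all triangles.
- A line through a tested chamber has $|\delta|\le3\mu$. If the chamber is not special, then by (i) the line hits that chamber's long triangle or misses all triangles.

So, until it enters or tests a special chamber, the robot sees exactly what it would see if all triangles of this gadget were long. In particular, it has not seen the free space beyond the tip of a short triangle, and it cannot have finished.

Consider its run with all triangles of this gadget long. Among the first $\lfloor m/6\rfloor$ distinct chambers tested in that run, there is a special one with probability at most $1/6$. If there is none, the true run also makes $\lfloor m/6\rfloor$ tests or enters the gadget. In either case it travels $\Omega(m)$ inside this gadget.

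The gadgets are disjoint, so the expected total length is $\Omega(mM)$. Averaging over the coins of a randomized strategy, some choice of secrets forces the same bound for it. The ratio is therefore $\Omega(m)$. Taking $m=\lfloor\Delta^{1/B}\rfloor$ completes the proof. ∎
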